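\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RV}{R_{\mathrm{V}}}
\newcommand{\Rc}{R^*_{\mathrm{c}}}

\title{Rate and Subpacketization of Demand-Private Coded Caching with Uncoded Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coded caching for $K$ users and $N$ files can be made demand-private by serving $NK$ virtual users. We ask whether this much is necessary when caches store uncoded subfiles and a public header describes how the transmission was formed. The placement may be random and correlated across users, and the delivery may be nonlinear. For two files, we show that the virtual-user scheme has the optimal rate for every $K\ge2$ and every cache size $M$, and that its subpacketization $\binom{2K}{KM}$ is the least possible at each corner point. For any number of files, its rate is optimal up to a factor that tends to one when $K\to\infty$ or $M/N\to0$. If $K=2$, or if privacy is required against coalitions, its rate is always within four files of the optimum. For example, two users with one-file caches need rate $7N/12-O(1)$, while coded prefetching achieves rate~2.
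\end{abstract}

\section{Introduction}
A cache lets a network deliver part of its content before the busy hours begin. Maddah-Ali and Niesen showed that caches can also be filled so that one coded transmission is useful to many users \cite{MN}. The prefetching in their scheme is \emph{uncoded}, meaning that each cache holds plain parts of the files. Under this restriction the optimal rate is known exactly \cite{WTP,YMA}. Another important parameter is the \emph{subpacketization}, the number of parts into which a file is split. It has mostly been studied for combinatorial classes of schemes, such as placement delivery arrays \cite{PDA}.

A user who is told how a transmission was formed may learn what the other users requested. Wan and Caire \cite{WC} and Kamath \cite{Kamath} removed this leakage by hiding the $K$ real users among $NK$ virtual ones. The prefetching stays uncoded, but both the rate and the subpacketization increase. Aravind, Sarvepalli and Thangaraj asked whether the subpacketization can be reduced \cite{AST}. For two users, two files and one-file caches, virtual users give rate $2/3$ with 6 subfiles. They reached the same rate with 3 subfiles by coding the caches, and proved that no linear scheme with uncoded caches does so.

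Later work has concentrated on coded caches. The region for two users and two files was found in \cite{KRD}. Improved schemes and further exact regions appear in \cite{GRKDK,LLK,XCCX}. Yan and Tuninetti gave a scheme that is private against coalitions and has rate at most $K$ when $M\ge1$ \cite{YT}. Consequently, a converse that holds for all placements cannot exceed $K$ in that range, and neither can a non-private converse. The virtual-user rate, however, is of order $N/(M+1)$ for $M\le N/2$, even with two users. To our knowledge, the three-subfile result of \cite{AST} is the only earlier converse that uses both privacy and uncoded prefetching.

In this work, we prove general converses for uncoded prefetching. As in \cite{AST}, decoding is exact and the transmission header reveals the encoding map. Under these assumptions, our contributions are the following.
\begin{compactenum}[i)]
\item For two files, the virtual-user scheme has the optimal rate for all $K\ge2$ and all $M$ (Theorem~\ref{th:two}).
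\item A two-file private scheme that attains the optimal rate at $M=t/K$ has a subpacketization divisible by $\binom{2K}{t}$, whatever the delivery (Theorem~\ref{th:sub}). For the case studied in \cite{AST}, the minimum is therefore 6.
\item For any $N$, we give a closed-form expression that is accurate to within a factor $1-5(M/N)^{1/3}$ for both the optimal rate and the virtual-user rate (Theorem~\ref{th:gen}). The ratio of these two rates also tends to one as $K\to\infty$, uniformly in $N$ and $M$ (Corollary~\ref{co:many}).
\item For $K=2$, or with privacy against coalitions, the factor improves to $1-4M/N$, and the virtual-user rate is within four files of the optimum (Theorem~\ref{th:gen}).
\end{compactenum}

The proofs build on two known ideas. The first is the acyclic bound of index coding \cite{BBJK}, averaged over orderings as in \cite{WTP,YMA}. The second is due to Kadhe \emph{et al.} \cite{Kadhe}: a transmission that hides a request must allow every file to be decoded from some side information. This supplies one hypothetical cache per file. We show that $K$ caches per file must be served, and that making them overlap gives essentially no advantage.

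Section~\ref{sec:ps} describes the model. Section~\ref{sec:two} treats two files, and Section~\ref{sec:gen} treats any number of files. Section~\ref{sec:conc} concludes. Two longer proofs are in the appendices.

\section{Problem Statement}\label{sec:ps}
\subsection{System setup}
Write $[n]=\{0,\ldots,n-1\}$. A server holds $N\ge2$ files $W_n$ and serves $K\ge2$ users over a multicast link. Each file consists of $f$ subfiles, and $f$ is the subpacketization. The subfiles are independent and uniform on a finite alphabet $\Sigma$, and entropies are to base $|\Sigma|\ge2$. The subfiles of $W_n$ are indexed by $F_n=\{n\}\times[f]$. For $S\subseteq F=\bigcup_nF_n$, let $W_S$ denote the subfiles indexed by $S$. The server has a secret random variable $\Omega$ with finitely many values, independent of the files and demands.

In the \emph{placement phase}, User~$k$ privately receives a header $\Theta_k=\Theta_k(\Omega)$. It specifies a set $S_k\subseteq F$ with $|S_k|\le Mf$, and it may also contain keys. The user stores $Z_k=W_{S_k}$. We refer to the set $S_k$ as a \emph{cache} and to $(S_0,\ldots,S_{K-1})$ as the \emph{placement}. No symmetry or independence is assumed. We write $\mu=M/N\in[0,1]$.

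In the \emph{delivery phase}, the server learns the demand vector $D$, which is uniform on $[N]^K$. It multicasts a header $\Theta=\Theta(\Omega,D)$ and a transmission $X=E_\Theta(W_F)$. The map $E_\Theta$ is determined by the header and takes at most $|\Sigma|^{Rf}$ values. It is otherwise arbitrary. User~$k$ must recover $W_{D_k}$ without error from $(D_k,\Theta_k,Z_k,\Theta,X)$. Headers are not counted in $M$ or in the rate $R$.

Some schemes in \cite{KRD,GRKDK} conceal the encoding map from the users. They lie outside this model, and our bounds do not apply to them.

\subsection{Demand privacy}
For $\mathcal C\subseteq[K]$, consider the condition
\begin{equation}\label{eq:priv}
I\big(D_{[K]\setminus\mathcal C};\,D_{\mathcal C},\Theta_{\mathcal C},Z_{\mathcal C},\Theta,X\big)=0.
\end{equation}
A scheme is \emph{private} if \eqref{eq:priv} holds whenever $|\mathcal C|=1$. It is \emph{coalition-private} if \eqref{eq:priv} holds for all $\mathcal C$. We protect the other demands jointly, as in \cite{WC,GRKDK}, whereas \cite{AST} protects them one at a time. For $K=2$, all these notions coincide.

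Let $R^*(K,N,M)$ and $\Rc(K,N,M)$ be the infima of the rates of private and coalition-private schemes with uncoded prefetching, over all $f$ and $\Sigma$.

We use three facts about distributions conditioned on $D=d$.
\begin{compactenum}
\item[(P1)] The law of the placement does not depend on $d$.
\item[(P2)] If \eqref{eq:priv} holds for $\mathcal C$, then the law of $(\Theta,S_{\mathcal C})$ depends on $d$ only through $d_{\mathcal C}$.
\item[(P3)] In a private scheme, the law of $\Theta$ does not depend on $d$.
\end{compactenum}
The last fact follows from (P2) for $\mathcal C=\{0\}$ and $\mathcal C=\{1\}$. We write $\mathbf n$ for the demand vector $(n,\ldots,n)$.

\subsection{The virtual-user scheme}
For $0\le t\le NK$, the scheme of \cite{YMA} serves $NK$ users with uncoded caches of size $M=t/K$, subpacketization $\binom{NK}{t}$ and rate
\begin{equation}\label{eq:Rt}
R_t=\sum_{i=1}^N\frac{\binom{NK-i}{t}}{\binom{NK}{t}}
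=\sum_{i=1}^N\frac{\binom{NK-t}{i}}{\binom{NK}{i}}.
\end{equation}
Label these users $(k,j)\in[K]\times[N]$. Following \cite{Kamath}, give User~$k$ the cache of $(k,r_k)$, where the $r_k$ are secret, independent and uniform. Let $(k,j)$ request file $D_k-r_k+j \bmod N$. The header lists the values $D_k-r_k \bmod N$. Each demand is masked by its own key, so the scheme is coalition-private.

Let $\RV(K,N,M)$ be the piecewise linear function through the points $(t/K,R_t)$. Memory sharing gives
\[
R^*\le\Rc\le\RV.
\]

\subsection{The acyclic bound}
We say that $S$ \emph{serves} file $n$ under the header $\theta$ if $W_n$ is a function of $E_\theta(W_F)$ and $W_S$. This holds whenever $(\Theta,S_k,D_k)=(\theta,S,n)$ has positive probability for some $k$.

\begin{lemma}[Acyclic bound \cite{BBJK,WTP}]\label{lm:acyc}
If $T_1,\ldots,T_r$ serve distinct files $n_1,\ldots,n_r$ under the same header, then
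\[
Rf\ge\sum_{i=1}^r\big|F_{n_i}\setminus(T_1\cup\dots\cup T_i)\big|.
\]
\end{lemma}
\begin{proof}
Fix the header, and let $U_i$ be the union of $T_1,\ldots,T_i$ and $F_{n_1},\ldots,F_{n_{i-1}}$. Since $X$ and $W_{U_i}$ determine $W_{n_i}$,
\[
H(X|W_{U_i})=|F_{n_i}\setminus U_i|+H(X|W_{U_i},W_{n_i}).
\]
For $i<r$, the last term is at least $H(X|W_{U_{i+1}})$. Iterate, starting from $Rf\ge H(X|W_{U_1})$.
\end{proof}

Throughout, $q(y)$ denotes the piecewise linear function on $y\ge0$ with $q(j)=j(j-1)$ at integers $j$. It is convex and nondecreasing, and it vanishes on $[0,1]$.

\section{Two Files and Any Number of Users}\label{sec:two}
\subsection{The optimal rate}
For $N=2$ and $\nu=1-M/2$, Eq.~\eqref{eq:Rt} gives
\begin{equation}\label{eq:RV2}
\RV(K,2,M)=\nu+\frac{q(2K\nu)}{2K(2K-1)}.
\end{equation}

\begin{theorem}[Optimal rate for two files]\label{th:two}
For all $K,N\ge2$, we have $R^*(K,N,M)\ge\RV(K,2,2M/N)$. In particular,
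\[
R^*(K,2,M)=\Rc(K,2,M)=\RV(K,2,M).
\]
\end{theorem}
\begin{proof}
Relabel the files so that files 0 and 1 have the smallest values of $\sum_k\E|S_k\cap F_n|$. Put $G=F_0\cup F_1$, and define $\nu'$ by
\[
\frac1K\sum_k\E|G\setminus S_k|=2\nu'f.
\]
Then $\nu'\ge1-\mu$. Suppose $S$ serves file 0 and $U$ serves file 1 under one header. Adding the bounds of Lemma~\ref{lm:acyc} for the two orders gives
\begin{equation}\label{eq:pair}
2Rf\ge|F_0\setminus S|+|F_1\setminus U|+|G\setminus(S\cup U)|.
\end{equation}

Draw $\Theta$. Given $\Theta$, independently draw one placement conditioned on $D=\mathbf0$ and one conditioned on $D=\mathbf1$. By (P3) and (P1), each has the law of the actual placement. This gives $2K$ caches.

First average \eqref{eq:pair} over the $K^2$ pairs with one cache from each placement. The mean of $|G\setminus(S\cup U)|$ over these pairs is at most $2f(R-\nu')$.

Next consider users $k\ne l$ in the same placement. That placement must also work when $(d_k,d_l)=(0,1)$ and when $(d_k,d_l)=(1,0)$. Averaging \eqref{eq:pair} over these two cases and over $k\ne l$ gives the same bound on the mean.

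Let $\sigma_b$ be the number of the $2K$ caches that miss $b\in G$. Counting ordered pairs of caches, we obtain
\[
\frac1{2f}\sum_{b\in G}\E[\sigma_b(\sigma_b-1)]\le2K(2K-1)(R-\nu').
\]
The mean of $\sigma_b$ over $b$ and the randomness is $2K\nu'$. By Jensen's inequality,
\[
R\ge\nu'+\frac{q(2K\nu')}{2K(2K-1)}.
\]
The right side is strictly increasing in $\nu'$. The claim follows from \eqref{eq:RV2}.
\end{proof}

\subsection{The optimal subpacketization}
At a corner point, the equality conditions in this proof determine the placement up to relabeling.

\begin{theorem}[Optimal subpacketization for two files]\label{th:sub}
Let $N=2$ and $1\le t\le2K-1$. If a private scheme with uncoded prefetching has $M=t/K$ and $R=R_t$, then its subpacketization is a multiple of $\binom{2K}{t}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sub}.
\end{proof}

The virtual-user scheme attains this minimum. For $K=t=2$, the point $(M,R)=(1,2/3)$ requires $6\mid f$, while coded prefetching attains it with $f=3$ \cite{AST}. The difference grows exponentially with $K$. For odd $K$ and $M=1$, optimal uncoded prefetching needs $\binom{2K}{K}$ subfiles. The coded prefetching of \cite[Theorem~2]{GRKDK} has a smaller rate and uses $\binom{K+1}{(K+1)/2}$ subfiles.

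\section{Any Number of Files}\label{sec:gen}
For real $t\ge0$, define the decreasing convex function
\begin{equation}\label{eq:psi}
\psi(t)=\int_0^1\!\Big(1-\frac xK\Big)^tdx=\frac{K\big(1-(1-1/K)^{t+1}\big)}{t+1}.
\end{equation}
Let $\bar\psi$ interpolate $\psi$ linearly between consecutive integers, and put
\[
\Psi=N\bar\psi(KM).
\]
The $i$-th term of \eqref{eq:Rt} is at most $(1-\frac i{NK})^t$. Hence $R_t\le N\psi(t)$, and $\RV\le\Psi$. Also $\bar\psi(KM)\le K/(\lfloor KM\rfloor+1)$, so $\mu\Psi\le1$.

\begin{theorem}[Rate for any number of files]\label{th:gen}
For all $K,N\ge2$ and $0\le M\le N$, the optimal rates under uncoded prefetching satisfy
\begin{align}
(1-5\mu^{1/3})\Psi&\le R^*\le\RV\le\Psi,\label{eq:gen1}\\
(1-4\mu)\Psi&\le\Rc\le\RV\le\Psi.\label{eq:gen2}
\end{align}
In particular, $\Rc\ge\Psi-4\ge\RV-4$. For $K=2$, the same holds for $R^*$.
\end{theorem}

For $K=2$ and $M=1$, we get $7N/12-4\le R^*\le7N/12$. Coded prefetching achieves rate 2 at this point \cite{YT}, so its advantage is unbounded. For $K=N$ and $M=1$, we get $R^*\sim(1-1/e)N$. Without privacy, the optimal rate under uncoded prefetching is $(N-1)/2$ \cite{YMA}.

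The idea of the proof is as follows. Every header must accommodate, for each $n$, a placement whose $K$ caches all serve file $n$. The server might reduce this burden by making these caches overlap. However, the placement precedes the demands, so the same overlap occurs when the users request different files. Privacy then gives caches for all $N$ files that overlap one fixed cache. We call that cache an \emph{anchor}. The memory spent on the few subfiles of the anchor is largely wasted, and this loss offsets the gain from overlapping.

\subsection{An averaged bound}
For $p\in[0,1]$, define
\[
c(p)=Kp+q(Kp)/K.
\]
When $j$ out of $K$ caches hold a subfile, $c(j/K)=j+j(j-1)/K$. The second term is the charge for overlap.

\begin{lemma}\label{lm:cost}
For any $p_1,\ldots,p_r\in[0,1]$,
\[
\int_0^1\prod_{i=1}^r(1-xp_i)\,dx\ge\bar\psi\Big(\sum_{i=1}^rc(p_i)\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cost}.
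\end{proof}

\begin{lemma}\label{lm:red}
Suppose that, jointly with $\Theta$, we draw a set $A\subseteq F$ and probability distributions $\pi_0,\ldots,\pi_{N-1}$, where $\pi_n$ is supported on sets that serve file $n$ under $\Theta$. Let $p_n(b)$ be the $\pi_n$-probability of containing $b$. Assume that, for some $h,\varepsilon\ge0$,
\begin{align}
\E|A|&\le hMf,\label{eq:h1}\\
\E\sum_n\sum_{b\in F_n}p_n(b)&\le Mf,\label{eq:h2}\\
\E\sum_{b\notin A}c(p_n(b))&\le(1+\varepsilon)KMf\quad\text{for each }n.\label{eq:h3}
\end{align}
Then $R\ge\big(1-\varepsilon-2(h+1)\mu\big)\Psi$.
\end{lemma}
\begin{proof}
Fix the outcome. Draw one set from each $\pi_n$ independently, and order the files by independent uniform variables on $[0,1]$. Averaging Lemma~\ref{lm:acyc} gives
\begin{equation}\label{eq:avg}
Rf\ge\sum_m\sum_{b\in F_m}(1-p_m(b))\int_0^1\!\prod_{n\ne m}(1-xp_n(b))\,dx.
\end{equation}

Put $t=\lfloor KM\rfloor$, $\lambda=\psi(t)-\psi(t+1)$ and $\alpha=\psi(t)+\lambda t$. By convexity, $\bar\psi(y)\ge\alpha-\lambda y$ for all $y\ge0$, with equality at $y=KM$. Eq.~\eqref{eq:psi} shows that $(t+1)\psi(t)\le(t+2)\psi(t+1)$. Therefore
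\begin{equation}\label{eq:al}
\lambda KM\le\lambda(t+1)\le\psi(t+1)\le\Psi/N,
\end{equation}
and $\alpha=\Psi/N+\lambda KM\le2\Psi/N$.

Let $y_b=\sum_nc(p_n(b))$. By Lemma~\ref{lm:cost}, the term of $b\in F_m$ in \eqref{eq:avg} is at least
\[
(1-p_m(b))(\alpha-\lambda y_b)\ge\alpha-\lambda y_b-\alpha p_m(b).
\]
Use this for $b\notin A$, and drop the nonnegative terms with $b\in A$. Taking expectations,
\[
R\ge N(\alpha-\lambda KM)-\varepsilon N\lambda KM-(h+1)\alpha M.
\]
The first term is $\Psi$. The result follows from \eqref{eq:al} and $\alpha\le2\Psi/N$.
\end{proof}

For the actual placement, let $u_b$ be the number of caches containing $b$. Let $\omega$ be the average of $\E|S_k\cap S_l|$ over pairs $k\ne l$. Then
\begin{equation}\label{eq:mom}
\E\sum_bu_b\le KMf,\qquad\E\sum_bq(u_b)=K(K-1)\omega.
\end{equation}

\subsection{Privacy against coalitions}
\begin{proof}[Proof of \eqref{eq:gen2}]
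Choose a user $k$ uniformly. Draw $(\Theta,A)$ from the law of $(\Theta,S_k)$ under demand $\mathbf0$. The set $A$ is the anchor. For each file $n$, perform two steps.

First, draw $(S_l^n)_{l\ne k}$ from the law of the other caches given $\Theta$ and $S_k=A$, under the demand in which User~$k$ requests 0 and all others request $n$. By (P2) for $\{k\}$, the header, $A$ and these caches have the correct joint law for that demand.

Second, draw $S_k^n$ from the law of the cache of User~$k$ given $\Theta$ and $(S_l^n)_{l\ne k}$, under demand $\mathbf n$. By (P2) for $[K]\setminus\{k\}$, the header and $(S_l^n)_{l\in[K]}$ have the correct joint law for demand $\mathbf n$. All $K$ of these caches therefore serve file $n$.

Let $\pi_n$ choose one of these $K$ caches uniformly. By (P1), conditions \eqref{eq:h1} with $h=1$ and \eqref{eq:h2} hold, and $(Kp_n(b))_b$ has the law of $(u_b)_b$. The first step and (P1) give
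\[
\E\sum_{b\in A}Kp_n(b)\ge\E\sum_{l\ne k}|S_l^n\cap A|=(K-1)\omega.
\]
Together with \eqref{eq:mom}, this yields
\[
\E\sum_{b\notin A}c(p_n(b))\le KMf-(K-1)\omega+(K-1)\omega.
\]
Thus Lemma~\ref{lm:red} applies with $h=1$ and $\varepsilon=0$.
\end{proof}

\subsection{Privacy against single users}
The second step above needs privacy against a coalition. Without it, we use several independent anchors and bound the sampling error.

\begin{proof}[Proof of \eqref{eq:gen1}]
Fix an integer $h\ge1$ and draw $\Theta$. Given $\Theta$, do the following independently for $i=1,\ldots,h$. Choose distinct users $k_i,l_i$ uniformly. Draw $A_i$ from the law of $S_{k_i}$ given $\Theta$, under demand $\mathbf0$. For each $n$, draw $T_{i,n}$ from the law of $S_{l_i}$ given $\Theta$ and $S_{k_i}=A_i$, under the demand in which $k_i$ requests 0 and all others request $n$.

By (P2), the triple $(\Theta,A_i,T_{i,n})$ has the correct joint law for that demand. Hence $T_{i,n}$ serves file $n$, and $\E|T_{i,n}\cap A_i|=\omega$ by (P1). Let $A=\bigcup_iA_i$, and let $\pi_n$ choose one of $T_{1,n},\ldots,T_{h,n}$ uniformly. Then \eqref{eq:h1} and \eqref{eq:h2} hold, and
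\begin{equation}\label{eq:lin}
\E\sum_{b\notin A}Kp_n(b)\le KMf-K\omega.
\end{equation}

It remains to bound the charge for overlap. Fix $n$ and $b$, and condition on $\Theta$. Put $Y=Kp_n(b)$ and $y=\E[Y|\Theta]$. By (P2) for User~$l_i$,
\[
y=\E[u_b\,|\,\Theta,D=\mathbf n].
\]
The sets $T_{i,n}$ are conditionally independent and identically distributed. So the conditional variance $v$ of $Y$ is at most $Ky/h$.

Write $q(z)=z^2-z+r(z)$, where $r(z)=\{z\}(1-\{z\})$ and $\{z\}$ is the fractional part. The function $r$ is 1-Lipschitz and at most $1/4$. If $y\ge1/2$, then $\sqrt v\le y\sqrt{2K/h}$ and
\[
\E[q(Y)|\Theta]\le q(y)+v+\sqrt v.
\]
If $y<1/2$, then $q(z)\le(z-y)^2$ for all $z\ge0$, because $q$ vanishes on $[0,1]$ and $q(z)\le(z-1/2)^2$. Thus $\E[q(Y)|\Theta]\le v$. Since $K\ge2$, both cases give
\[
\frac1K\E[q(Y)|\Theta]\le\frac{q(y)}K+\frac{2y}{\sqrt h}.
\]
By Jensen's inequality, $q(y)\le\E[q(u_b)|\Theta,D=\mathbf n]$. Sum over $b$ and use (P3), (P1) and \eqref{eq:mom} to get
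\[
\frac1K\E\sum_bq(Kp_n(b))\le(K-1)\omega+\frac{2KMf}{\sqrt h}.
\]
Adding \eqref{eq:lin} proves \eqref{eq:h3} with $\varepsilon=2/\sqrt h$.

For $\mu>0$, take $h=\lceil\mu^{-2/3}\rceil$. Lemma~\ref{lm:red} gives $R\ge(1-4\mu^{1/3}-4\mu)\Psi$. This implies \eqref{eq:gen1} for $\mu\le1/8$, and the lower bound in \eqref{eq:gen1} is negative for larger $\mu$. For $\mu=0$, let $h\to\infty$.
\end{proof}

\subsection{Many users and large caches}
Theorem~\ref{th:gen} is tight for small $\mu$. When $\mu$ is bounded away from zero and $K$ is large, the non-private converse of \cite{WTP,YMA} is enough. Combining them gives a uniform statement.

\begin{corollary}[Many users]\label{co:many}
As $K\to\infty$, we have $R^*/\RV\to1$ uniformly over $N\ge2$ and $0\le M<N$.
\end{corollary}
\begin{proof}
By \eqref{eq:gen1}, it suffices to treat $\mu\ge\mu_0$ for each fixed $\mu_0>0$. Put $\nu=1-\mu$. Fix a positive integer $I\le K$, and let $r=\min(N,I)$ and $Q=\sum_{i=1}^r\nu^{i-1}\ge1$.

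Apply Lemma~\ref{lm:acyc} to $r$ distinct random users who request $r$ distinct random files. A subfile missing from $w$ caches is missing from the first $i$ chosen caches with probability
\[
\binom wi\Big/\binom Ki\ge\frac wK\Big(\frac{(w-i+1)^+}{K}\Big)^{i-1}.
\]
The right side is convex and nondecreasing in $w$, and the mean of $w$ is at least $K\nu$. Hence
\[
R^*\ge\nu\sum_{i=1}^r\Big(\big(\nu-\tfrac{i-1}K\big)^+\Big)^{i-1}\ge\nu\big(Q-I^3/K\big).
\]
The sequence $R_t$ in \eqref{eq:Rt} is convex. For a binomial variable $T$ with parameters $NK$ and $\mu$, Jensen's inequality gives
\[
\RV\le\E R_T=\sum_{i=1}^N\nu^i\le\nu\big(Q+(1-\mu_0)^I/\mu_0\big).
\]
Let $K\to\infty$, and then let $I\to\infty$.
\end{proof}

For $N\ge3$, the virtual-user scheme is not always exactly optimal. The achievability part of the next result is due to Wan and Caire \cite{WC}. Theorem~\ref{th:two} shows that their threshold is the best possible under uncoded prefetching.

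\begin{corollary}[Large caches]\label{co:large}
For all $K,N\ge2$, we have $R^*=1-\mu$ if and only if $\mu\ge1-\frac1{2K}$. The same holds for $\Rc$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:two} and \eqref{eq:RV2}, $R^*\ge1-\mu$, with strict inequality when $2K(1-\mu)>1$.

For achievability, take $f=2K$ and independent, uniform, secret permutations $\tau_n$ of $[2K]$. User~$k$ stores all of file $n$ except subfile $\tau_n(k)$. Put
\[
J_n=\{k:D_k=n\}\cup\{K+k:D_k\ne n\}.
\]
The server sends the XOR of the subfiles $(n,\tau_n(j))$ over all $n$ and $j\in J_n$. The header lists the sets $\tau_n(J_n)$. Each user lacks only its desired term of the XOR. Given a coalition's caches and the demands, the sets $\tau_n(J_n)$ are independent uniform $K$-subsets, subject only to containing $\tau_n(k)$ for a member $k$ exactly when $D_k=n$. So the scheme is coalition-private, and $R=1-\mu=\frac1{2K}$. Memory sharing with $M=N$ covers larger caches.
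\end{proof}

In comparison, \eqref{eq:Rt} shows that $\RV=1-\mu$ only when $\mu\ge1-\frac1{NK}$.

\section{Conclusion}\label{sec:conc}
We studied demand privacy with uncoded prefetching and a public encoding map. For two files, virtual users give the optimal rate, and at every corner point they give the least subpacketization. For more files, they are asymptotically optimal when there are many users or when the caches hold a small fraction of the library. In these regimes, a substantial reduction in rate requires coded caches or a concealed encoding map. The exact trade-off for $N\ge3$ remains open. We also do not know whether the gap of four files persists for $K\ge3$ when users do not collude.

\appendices
\section{Subpacketization at the corner points}\label{app:sub}
Consider a scheme as in Theorem~\ref{th:sub}. Put
\[
s=2K-t,\qquad\nu=\frac s{2K},\qquad\kappa=\frac{s-1}{2K-1}<1,
\]
so that $R=\nu(1+\kappa)$. We first show that every placement is symmetric in the users. We then compare two placements under the same header to determine how many subfiles each set of users misses.

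\subsection{Notation and equality conditions}
Only headers and placements of positive probability are considered. For a header $\theta$, an \emph{$n$-cache} is a cache that can occur with $\theta$ at a user who requests file $n$. An \emph{$n$-placement} is a placement that can occur with $\theta$ under demand $\mathbf n$.

By (P3), every header has a 0-placement and a 1-placement. By (P2), every $n$-cache belongs to an $n$-placement for the same header. By (P1), every placement occurs under every demand, with some header.

All inequalities in the proof of Theorem~\ref{th:two} are now equalities. The two placements there were conditionally independent, and the slope of $q$ increases strictly at $s$. Hence the following hold for every header.
\begin{compactenum}
\item[(E1)] For every 0-cache $S$ and 1-cache $U$,
\begin{align*}
Rf&=|F_0\setminus S|+|F_1\setminus(S\cup U)|\\
&=|F_1\setminus U|+|F_0\setminus(S\cup U)|.
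\end{align*}
\item[(E2)] Given any 0-placement and any 1-placement, each subfile is missing from exactly $s$ of their $2K$ caches.
\end{compactenum}

\subsection{Lemmas on the structure of placements}
\begin{lemma}\label{lm:sizes}
Every cache misses exactly $\nu f$ subfiles of each file. Two caches miss exactly $\kappa\nu f$ common subfiles of each file if they belong to distinct users in a placement, or if they are a 0-cache and a 1-cache for one header.
\end{lemma}
\begin{proof}
Let $S$ be a cache in a placement, and put $a_n=|F_n\setminus S|$. View this placement as a 0-placement for some header, and take a 1-placement for that header. Each of the other $2K-1$ caches $U$ satisfies
\[
|F_1\setminus(S\cup U)|=Rf-a_0.
\]
If $U$ is in the 1-placement, this is (E1). If $U$ is in the same placement as $S$, apply (E1) to a demand in which their users request 1 and 0, respectively.

Summing over $U$ and using (E2) gives $(s-1)a_1=(2K-1)(Rf-a_0)$. Thus $Rf=a_0+\kappa a_1$. Exchanging the files gives $Rf=a_1+\kappa a_0$. Since $0\le\kappa<1$, we get $a_0=a_1=\nu f$. The claim about pairs follows from (E1).
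\end{proof}

From now on we consider file 1 only, and write $\bar S=F_1\setminus S$. For a header $\theta$, let $\mathcal B_\theta$ be the Boolean algebra of subsets of $F_1$ generated by the sets $\bar S$, where $S$ is a 0-cache.

\begin{lemma}\label{lm:bool}
If $Y\in\mathcal B_\theta$, then $|Y\cap\bar U|$ is the same for all 1-caches $U$ of $\theta$.
\end{lemma}
\begin{proof}
Fix $\theta$ and a 1-cache $U$. For $Y\subseteq F_1$, put
\[
g(Y)=H(X\,|\,W_{F\setminus Y}).
\]
The function $g$ is nondecreasing. It is also submodular, since it equals $H(X,W_{F\setminus Y})-|F\setminus Y|$. As $U$ serves file 1, we have $g(Y)=|Y|$ for $Y\subseteq\bar U$. Hence $g(Y)\ge|Y\cap\bar U|$ for all $Y$. Call $Y$ \emph{tight} if equality holds.

For a 0-cache $S$,
\[
Rf\ge H(X|W_S)=|F_0\setminus S|+g(\bar S).
\]
By (E1), $\bar S$ is tight. If $Y$ and $Y'$ are tight, then
\begin{align*}
g(Y\cap Y')&\le g(Y)+g(Y')-g(Y\cup Y')\\
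&\le|Y\cap\bar U|+|Y'\cap\bar U|-|(Y\cup Y')\cap\bar U|\\
&=|Y\cap Y'\cap\bar U|.
\end{align*}
So every intersection $Y$ of one or more generators satisfies $|Y\cap\bar U|=g(Y)$, which does not depend on $U$. The claim also holds for $Y=F_1$, by Lemma~\ref{lm:sizes}. The indicator of any member of $\mathcal B_\theta$ is a linear combination of the indicators of these sets.
\end{proof}

\begin{lemma}\label{lm:prof}
For each placement there are integers $m_0,\ldots,m_K$ such that, for every $T\subseteq[K]$, exactly $m_{|T|}$ subfiles of file 1 are missed by precisely the users in $T$.
\end{lemma}
\begin{proof}
Let $k\in T$ and $l\notin T$. Use the placement with the demand in which $k$ and $l$ request 1 and all others request 0. Apply Lemma~\ref{lm:bool} to $Y=\bigcap_{i\in T\setminus\{k\}}\bar S_i$, taking the empty intersection to be $F_1$. It shows that replacing $k$ by $l$ does not change $|\bigcap_{i\in T}\bar S_i|$. This number therefore depends only on $|T|$. The result follows by inclusion--exclusion.
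\end{proof}

We call $m=(m_0,\ldots,m_K)$ the \emph{profile} of the placement.

\begin{lemma}\label{lm:rec}
For every profile $m'$ of the scheme, there is a profile $m$ of the scheme such that, for $0\le j<K$,
\begin{align}
m'_j+m'_{j+1}&=m_j+m_{j+1},\label{eq:r1}\\
Km'_{j+1}&=(s-j)m_j+(s-j-1)m_{j+1}.\label{eq:r2}
\end{align}
\end{lemma}
\begin{proof}
Take a placement with profile $m'$, and a header $\theta$ with which it occurs under demand $(0,\ldots,0,1)$. Its first $K-1$ caches $S_0,\ldots,S_{K-2}$ are 0-caches. Its last cache $V$ is a 1-cache. Choose a 1-placement $(U_0,\ldots,U_{K-1})$ for $\theta$.

Let $L_i\subseteq F_1$ consist of the subfiles missed by exactly $s-i$ of the $U_k$. By (E2), $L_i$ is also the set of subfiles missed by exactly $i$ caches of any 0-placement for $\theta$. Thus $L_0,\ldots,L_K$ partition $F_1$ and belong to $\mathcal B_\theta$. Moreover, all 0-placements for $\theta$ have the same profile $m$, given by $|L_i|=\binom Kim_i$. Every 0-cache $S$ lies in such a placement, so Lemma~\ref{lm:prof} gives
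\begin{equation}\label{eq:lev}
|\bar S\cap L_i|=\frac iK|L_i|.
\end{equation}
If $Y\in\mathcal B_\theta$ and $Y\subseteq L_i$, then $\sum_k|Y\cap\bar U_k|=(s-i)|Y|$. Lemma~\ref{lm:bool} therefore gives
\begin{equation}\label{eq:own}
|Y\cap\bar V|=\frac{s-i}K|Y|.
\end{equation}

For $b\in F_1$, let $\rho_b$ be the number of the $2K-1$ caches $S_0,\ldots,S_{K-2},U_0,\ldots,U_{K-1}$ that miss $b$. Lemma~\ref{lm:sizes} applies to every pair of them. Hence
\begin{align*}
\sum_b\rho_b&=(2K-1)\nu f,\\
\sum_b\rho_b(\rho_b-1)&=(2K-2)(s-1)\nu f.
\end{align*}
Substituting these values gives $\sum_b(\rho_b-s)(\rho_b-s+1)=0$. Each summand is nonnegative, so $\rho_b\in\{s-1,s\}$ for all $b$.

Thus each subfile in $L_i$ is missed by either $i$ or $i-1$ of $S_0,\ldots,S_{K-2}$. By \eqref{eq:lev}, the total number of these misses in $L_i$ is $(K-1)i|L_i|/K$. The second case therefore occurs for exactly $i|L_i|/K$ subfiles.

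Let $Y_j\in\mathcal B_\theta$ consist of the subfiles missed by exactly $j$ of $S_0,\ldots,S_{K-2}$. We have shown that $Y_j\subseteq L_j\cup L_{j+1}$ and that
\[
|Y_j\cap L_j|=\tbinom{K-1}jm_j,\qquad|Y_j\cap L_{j+1}|=\tbinom{K-1}jm_{j+1}.
\]
On the other hand, the definition of $m'$ gives
\[
|Y_j|=\tbinom{K-1}j(m'_j+m'_{j+1}),\quad|Y_j\cap\bar V|=\tbinom{K-1}jm'_{j+1}.
\]
Comparing the two counts of $Y_j$ proves \eqref{eq:r1}. Applying \eqref{eq:own} to $Y_j\cap L_j$ and $Y_j\cap L_{j+1}$ proves \eqref{eq:r2}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:sub}}
For $0\le j<K$, define
\[
\Delta_j(m)=(K-s+j+1)m_{j+1}-(s-j)m_j.
\]
Let $m'$ and $m$ be as in Lemma~\ref{lm:rec}, and put $e=m'_j-m_j$. Eq.~\eqref{eq:r1} gives $m'_{j+1}=m_{j+1}-e$. Eq.~\eqref{eq:r2} then gives $\Delta_j(m)=Ke$. Consequently,
\[
\Delta_j(m')=\Delta_j(m)-(K+1)e=-\Delta_j(m)/K.
\]
There are finitely many profiles. Choose $m'$ to maximize $|\Delta_j|$. Since $K\ge2$, this maximum must be zero. Thus $\Delta_j(m)=0$ for every profile $m$ and every $j$.

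Every placement is a 0-placement for some header. So (E2) gives $m_j=0$ unless $s-K\le j\le s$. Within this range, the equations $\Delta_j(m)=0$ imply
\[
m_j=\gamma\binom K{s-j}
\]
for a constant $\gamma$. This constant is an integer, because $\gamma=m_s$ if $s\le K$ and $\gamma=m_{s-K}$ if $s\ge K$. By Vandermonde's identity,
\[
f=\sum_j\binom Kjm_j=\gamma\binom{2K}s=\gamma\binom{2K}t.
\]
This proves Theorem~\ref{th:sub}.\hfill$\square$

\section{Proof of Lemma~\ref{lm:cost}}\label{app:cost}
We compare each factor $1-jx/K$ with a random integer power of $1-x/K$. Let $C_0=0$. For $1\le j\le K$, let $C_j$ equal $2j-1$ with probability $j/K$, and $j$ otherwise. Then $\E C_j=c(j/K)$. Put
\[
\phi_j(x)=\E(1-x/K)^{C_j}.
\]
This function is nonnegative, nonincreasing and convex on $[0,1]$.

\subsection{A single factor}
We first show that
\begin{equation}\label{eq:single}
\int_0^1\phi_j(x)\,dx\le1-\frac j{2K}.
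\end{equation}
The case $j=0$ is immediate. For an integer $a\ge0$ and $y\in[0,1]$, we have $(1-y)^a\le1-ay+\binom a2y^2$. Hence
\begin{equation}\label{eq:bonf}
\psi(a)\le1-\frac a{2K}+\frac{a(a-1)}{6K^2}.
\end{equation}
The function $\delta(u)=1-\frac u{2K}-\psi(2u-1)$ is concave on $[1,K]$. By \eqref{eq:psi}, $\delta(1)=0$ and $\delta(K)\ge0$. By \eqref{eq:bonf} with $a=K$, we have $\delta(\frac{K+1}2)\ge\frac{K-1}{12K}$. Concavity now gives
\[
\delta(j)\ge\frac{\min(j-1,K-j)}{6K}\ge\frac{(j-1)(K-j)}{6K^2}.
\]
Using \eqref{eq:bonf} with $a=j$,
\begin{align*}
\int_0^1\phi_j&=\Big(1-\frac jK\Big)\psi(j)+\frac jK\psi(2j-1)\\
&\le1-\frac j{2K}+\frac jK\Big(\frac{(j-1)(K-j)}{6K^2}-\delta(j)\Big).
\end{align*}
This proves \eqref{eq:single}.

The difference $\eta(x)=1-jx/K-\phi_j(x)$ is concave, vanishes at 0, and has a nonnegative integral. So there is $x_0\in[0,1]$ such that $\eta\ge0$ on $[0,x_0]$ and $\eta\le0$ on $(x_0,1]$. For any nonnegative nonincreasing function $w$, it follows that $\int w\eta\ge w(x_0)\int\eta\ge0$. That is,
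\begin{equation}\label{eq:weight}
\int_0^1w(x)\Big(1-\frac{jx}K\Big)dx\ge\int_0^1w(x)\phi_j(x)\,dx.
\end{equation}

\subsection{The product}
Suppose first that $p_i=j_i/K$ for integers $j_i$. Apply \eqref{eq:weight} to one factor at a time, taking $w$ to be the product of the other factors. With independent copies of the variables $C_{j_i}$, we obtain
\begin{align*}
\int_0^1\prod_i(1-xp_i)\,dx&\ge\int_0^1\prod_i\phi_{j_i}(x)\,dx\\
&=\E\,\bar\psi\Big(\sum_iC_{j_i}\Big)\ge\bar\psi\Big(\sum_ic(p_i)\Big).
\end{align*}
Here we used that $\bar\psi$ is convex and agrees with $\psi$ at integers.

For general $p_i$, round each $Kp_i$ independently to a neighboring integer $J_i$ with $\E J_i=Kp_i$. Then $\prod_i(1-xp_i)=\E\prod_i(1-xJ_i/K)$ and $\E\,c(J_i/K)=c(p_i)$. The integer case and Jensen's inequality complete the proof.\hfill$\square$

\end{document}
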